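# Convergence of FedMGDA+ by Comparison with the Exact Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Shaloudegi, Zhang and Yu (2020) proved that their federated algorithm FedMGDA+ approaches Pareto stationarity on smooth, Lipschitz, possibly nonconvex objectives, both with stochastic updates and with several deterministic local updates. We give a simpler proof of both parts. Smoothness is applied only to the exact, noise-free step, and Lipschitz continuity carries the resulting decrease over to the step actually taken. No cross term or squared error appears. The bounds therefore lose one error term, need only a first moment of the noise, and hold for step sizes twice as large.

## 1 Introduction

In federated learning (FL), many users train one model without pooling their data (McMahan et al., 2017). Hu et al. (2020) treat each user's loss as a separate objective, so that the server looks for a direction that decreases all the losses. Their algorithm FedMGDA+ computes this direction only approximately, and its analysis deals with two sources of error:

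- **Sampling:** only some users take part in a round, and their gradients may be stochastic.
- **Local updates:** a user may take several steps before reporting, so the report is no longer a gradient at the shared model.

Their main result, Theorem 1, has one part for each source (1a and 1b). Both parts are proved by expanding a quadratic upper bound around the perturbed direction and estimating the resulting terms. That argument is already short, but the expansion is unnecessary. The exact step decreases every loss, the actual step lands near the exact one, and the losses are Lipschitz by hypothesis.

This note makes the following contributions:

- In §5 we derive one deterministic inequality, (5), valid for every update direction. Theorems 1a and 1b both follow by summing it.
- The same proof removes the second-order error term from both bounds and relaxes the step size condition from $\eta_t\le 1/(2L)$ to $\eta_t\le 1/L$.
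- Hu et al. also state a separate rate for convex losses, their Theorem 2. Appendix B shows that its full version is false as stated, so we do not reprove it.

Earlier work is reviewed in §2, the assumptions are in §3, and §4 recalls the exact method. Full statements and the remaining lines of proof are in Appendix A.

## 2 Related Work

The multiple gradient descent algorithm (MGDA) is due to Mukai (1980), Fliege and Svaiter (2000) and Désidéri (2012), and its rates were studied by Fliege et al. (2019). The content of §4 belongs to this literature. Mercier et al. (2018) introduced a stochastic version, and Liu and Vicente (2019) observed that its direction is biased even when the gradient estimates are not.

The closest work is Hu et al. (2020), whose proof is the shortest we know of the statements considered here. We keep their telescoping sum and their estimate of the drift caused by local updates. Chen et al. (2024) use a similar expansion for stochastic MGDA, together with Hölder continuity of the direction (see also Svaiter, 2018). Yang et al. (2023) analyze local updates in a more general federated model.

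More recently, Chen (2026) gave a short analysis of stochastic MGDA using Young's inequality and Lipschitz continuity of the stationarity measure. It needs no bound on the gradients and gives better rates for growing minibatches. However, it measures the error of the whole gradient matrix, which can be large when the error of the direction is zero, so it does not give Theorem 1a. Hu, Ho and Yu (2026) unify many aggregation rules through an alignment condition on each step, which a sampled direction need not satisfy.

Introducing an exact step that the algorithm never computes is a familiar device, for instance in proximal stochastic gradient methods (Reddi et al., 2016; Driggs et al., 2019, §3.2). There the exact and actual steps are compared through a further quadratic estimate. What we add is the observation that, under the hypotheses of Hu et al., Lipschitz continuity alone makes the comparison and yields their whole theorem.

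## 3 Problem Setup

There are $m$ users with differentiable losses $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$. Norms are Euclidean. We assume that for all $i$, $w$ and $u$,

$$f_i(w+u)\le f_i(w)+\langle\nabla f_i(w),u\rangle+\tfrac L2\|u\|^2, \tag{1}$$

$$|f_i(w+u)-f_i(w)|\le M\|u\|. \tag{2}$$

By Taylor's formula, (1) follows from the smoothness hypothesis $\nabla^2f_i\preceq LI$ of Hu et al. Condition (2) is their Lipschitz hypothesis, and it implies $\|\nabla f_i\|\le M$.

Starting from a fixed $w_0$, with deterministic step sizes $\eta_t>0$, the server performs

$$w_{t+1}=w_t-\eta_t\hat d_t .$$

In the theorems of Hu et al., $\hat d_t=\hat J_t\hat\lambda_t$. The columns of $\hat J_t$ are the users' reports, and $\hat\lambda_t$ minimizes $\|\hat J_t\lambda\|$ over the weights $\lambda$ in the probability simplex $\Delta$ that are supported on the participating users. There are two settings.

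**Stochastic updates (1a).** Each participating user reports a stochastic gradient at $w_t$.

**Local updates (1b).** Every user takes $k$ exact gradient steps from $w_t$, through points $w_{t,i}^1,\dots,w_{t,i}^k$. As in Appendix A of Hu et al., the first step has rate $1$ and the others have the local rate $\eta_t^l\ge0$. The report of user $i$ is thus

$$w_t-w_{t,i}^k=\nabla f_i(w_t)+\eta_t^l\sum_{j=1}^{k-1}\nabla f_i(w_{t,i}^j). \tag{3}$$

## 4 Exact Multiple Gradient Descent

Let $J_t=[\nabla f_1(w_t),\dots,\nabla f_m(w_t)]$, and let

$$d_t=J_t\lambda_t,\qquad \lambda_t\in\operatorname*{argmin}_{\lambda\in\Delta}\|J_t\lambda\|,$$

be the shortest vector in the convex hull of the true gradients. The point $w_t$ is called *Pareto stationary* when $d_t=0$.

If $g$ lies in this convex hull, then $s\mapsto\|d_t+s(g-d_t)\|^2$ is minimized over $[0,1]$ at $s=0$. Its derivative there is nonnegative, that is, $\langle g,d_t\rangle\ge\|d_t\|^2$. Taking $g=\nabla f_i(w_t)$ and using (1), we get for every $i$ and $\eta_t\le1/L$

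$$f_i(w_t-\eta_td_t)\le f_i(w_t)-\eta_t\Big(1-\frac{L\eta_t}2\Big)\|d_t\|^2\le f_i(w_t)-\frac{\eta_t}2\|d_t\|^2. \tag{4}$$

## 5 FedMGDA+ as a Perturbed Exact Step

Write $e_t=\|\hat d_t-d_t\|$. The new iterate $w_{t+1}$ lies at distance $\eta_te_t$ from the exact step $w_t-\eta_td_t$. Hence (2) and then (4) give

$$\boxed{\,f_i(w_{t+1})\le f_i(w_t-\eta_td_t)+M\eta_te_t\le f_i(w_t)-\frac{\eta_t}2\|d_t\|^2+M\eta_te_t.\,} \tag{5}$$

Summing over $t$ yields

$$\frac12\sum_{t=0}^T\eta_t\|d_t\|^2\le f_i(w_0)-f_i(w_{T+1})+M\sum_{t=0}^T\eta_te_t. \tag{6}$$

This holds on every sample path, however $\hat d_t$ was produced. Taking expectations gives the first part of the theorem, and bounding $e_t$ by means of (3) gives the second.

In both statements below, assume (1) and (2), let some $f_i$ be bounded below, and let $\eta_t\le1/L$ with $\sum_t\eta_t=\infty$. The quantitative versions are in Appendix A.

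**Theorem 1a.** *Let $\sigma_t^2=\mathbf E\,e_t^2$. If $\sum_t\eta_t\sigma_t<\infty$, then $\min_{t\le T}\mathbf E\|d_t\|^2\to0$.*

**Theorem 1b.** *With any number $k$ of local updates, if $\eta_t^l\to0$ and $\varepsilon_t:=\|\lambda_t-\hat\lambda_t\|\to0$, then $\min_{t\le T}\|d_t\|^2\to0$.*

**Comparison with the original proof.** Hu et al. apply (1) to the perturbed step, so the error enters both the linear and the quadratic term. Besides the ingredients of (4), their proof has to:

1. split the linear term and bound the cross term $\langle\nabla f_i(w_t),d_t-\hat d_t\rangle$;
2. split the quadratic term by $\|\hat d_t\|^2\le2\|d_t\|^2+2e_t^2$;
3. absorb the extra multiple of $\|d_t\|^2$, which halves the admissible step size;
4. carry the remainder $L\eta_t^2e_t^2$ through the sum and the limit.

The first inequality of (5), which is just hypothesis (2), replaces all four steps. It uses (2) between the exact and the actual step, whereas the original uses the gradient bound at the iterates. Both uses fall under the same stated hypothesis.

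**The printed statements.** The appendix of Hu et al. has two misprints, which we correct as their own proofs require. First, its bounds have $\|d_t\|$ on the left, whereas their main text and their descent inequalities have $\|d_t\|^2$. The square is necessary: for $m=1$, $f_1(w)=w/4$ and exact updates, the unsquared bound would read $1/4\le1/8$. Second, in their bound for Theorem 1b, the factor $\eta_t$ printed before the sum over $t$ belongs inside it.

## 6 Conclusion

Both parts of the convergence theorem for FedMGDA+ follow from the classical decrease of an exact MGDA step and one use of Lipschitz continuity. The argument does not depend on how the server forms its direction. It therefore also covers normalized reports and constrained weights, with $e_t$ measured for the direction actually used. As in the original theorem, the smallness of $\sigma_t$ under a given sampling scheme is a hypothesis that must be checked separately.

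## Appendix A: Proofs

Throughout this appendix, (1) and (2) hold, $0<\eta_t\le1/L$, and $S_T=\sum_{t=0}^T\eta_t$. We use the elementary fact that if $S_T\to\infty$ and $a_t\to0$, then $S_T^{-1}\sum_{t\le T}\eta_ta_t\to0$.

**Theorem 1a (full version).** *Let $\hat d_t$ be any random directions with $\mathbf E\,e_t\le\sigma_t<\infty$. For every $i$ and $T$,*

$$\min_{t\le T}\mathbf E\|d_t\|^2\le\frac2{S_T}\Big[f_i(w_0)-\mathbf Ef_i(w_{T+1})+M\sum_{t=0}^T\eta_t\sigma_t\Big]. \tag{7}$$

*If some $f_i$ is bounded below, $S_T\to\infty$, and either $\sum_t\eta_t\sigma_t<\infty$ or $\sigma_t\to0$, then the left side tends to $0$.*

*Proof.* Every term of (6) is integrable, because $\|d_t\|\le M$ and $|f_i(w_{T+1})-f_i(w_0)|\le M\sum_{t\le T}\eta_t(M+e_t)$. Take expectations in (6) and bound the minimum by the weighted average to get (7). For the limit, choose $i$ with $\inf f_i>-\infty$ and replace $\mathbf Ef_i(w_{T+1})$ by $\inf f_i$. The resulting upper bound tends to $0$ under either condition. ∎

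By Jensen's inequality, the choice $\sigma_t=(\mathbf E\,e_t^2)^{1/2}$ of Hu et al. is admissible. Their bound is (7) with the nonnegative term $L\sum_{t\le T}\eta_t^2\sigma_t^2$ added inside the bracket, under the stronger condition $\eta_t\le1/(2L)$.

**Theorem 1b (full version).** *Let the columns of $\hat J_t$ be given by (3), and let $\hat d_t=\hat J_t\hat\lambda_t$ with $\hat\lambda_t\in\Delta$. Put $\varepsilon_t=\|\lambda_t-\hat\lambda_t\|$ and $b_t=\sqrt m\,\varepsilon_t+(k-1)\eta_t^l$. For every $i$ and $T$,*

$$\min_{t\le T}\|d_t\|^2\le\frac2{S_T}\Big[f_i(w_0)-f_i(w_{T+1})+M^2\sum_{t=0}^T\eta_tb_t\Big]. \tag{8}$$

*If some $f_i$ is bounded below, $S_T\to\infty$, $\varepsilon_t\to0$ and $\eta_t^l\to0$, then the left side tends to $0$.*

*Proof.* The columns of $J_t$ have norm at most $M$. By (3), those of $\hat J_t-J_t$ have norm at most $M(k-1)\eta_t^l$. Therefore

$$e_t\le\|J_t(\hat\lambda_t-\lambda_t)\|+\|(\hat J_t-J_t)\hat\lambda_t\|\le M\|\hat\lambda_t-\lambda_t\|_1+M(k-1)\eta_t^l\le Mb_t .$$

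Now apply the preceding theorem with $\sigma_t=Mb_t$. ∎

The bound of Hu et al. is (8) with $LM^2\sum_{t\le T}\eta_t^2b_t^2$ added inside the bracket, again under $\eta_t\le1/(2L)$. Their further hypothesis $\eta_t\to0$ is not needed.

## Appendix B: The Rate Stated for Convex Losses

Nothing above depends on this appendix.

Let $w_t^*$ be the Pareto stationary point nearest to $w_t$. The full version of Theorem 2 of Hu et al. assumes that the losses are $M$-Lipschitz and convex with strong convexity modulus $\mu$. It also assumes that in each round some participating user $v$, with weight $\lambda_{t,v}$, satisfies

$$f_v(w_t)-f_v(w_t^*)\ge\tfrac{\ell_t}2\|w_t-w_t^*\|^2,\qquad \mathbf E[\lambda_{t,v}\ell_t+\mu\mid w_t]\ge c>0. \tag{9}$$

It asserts that the step sizes $\eta_t=\frac2{c(t+2)}$ give $\mathbf E\|w_t-w_t^*\|^2\le\frac{4M^2}{c^2(t+3)}$.

No function on $\mathbb R^n$ is both Lipschitz and strongly convex. So either $\mu=0$, or the Lipschitz condition is meant on a region containing the iterates. The following example refutes the rate under both readings.

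Take two users, both always participating with exact gradients, and

$$f_\pm(x,y)=h(x+y)+h(y)\pm y .$$

For $h(s)=\sqrt{1+s^2}$ these losses are convex and globally Lipschitz. For $h(s)=s^2/2$ they are strongly convex and Lipschitz on bounded sets. In both cases the Pareto stationary set is $\{x+y=0,\ |h'(y)|\le1\}$.

Let $w=(x,0)$ with $0<x\le1/9$, and put $p=h'(x)\in(0,x]$. The two gradients are $(p,p\pm1)$. Their shortest convex combination is $(p,0)$, and it gives $f_+$ the weight $(1-p)/2\ge4/9$. The nearest stationary point is $w^*=(x/2,-x/2)$, so $\|w-w^*\|^2=x^2/2$ and

$$f_+(w)-f_+(w^*)=h(x)-h(x/2)+x/2\ge x/2\ge9\|w-w^*\|^2 .$$

Thus (9) holds at every such $w$, with $\ell_t=18$ and $c=8$.

Start at $w_0=(1/9,0)$ with the prescribed step sizes $\eta_t=\frac1{4(t+2)}$. By induction, $w_t=(x_t,0)$ with $0<(1-\eta_t)x_t\le x_{t+1}\le x_t$. Bernoulli's inequality gives $x_{t+1}^4\ge(1-4\eta_t)x_t^4=\frac{t+1}{t+2}x_t^4$, and so $x_t^4\ge x_0^4/(t+1)$. Hence

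$$\|w_t-w_t^*\|^2=\frac{x_t^2}2\ge\frac1{162\sqrt{t+1}},$$

which is not $O(1/t)$.

The step that fails in the original proof is the claim that $f_i(w_t)\ge f_i(w_t^*)$ for every $i$. Here $f_-(w)-f_-(w^*)=h(x)-h(x/2)-x/2<0$. The example concerns the constant $c$ specified by (9), and it does not rule out a rate under other hypotheses or with another constant.
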